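# How Far Can BOME Go? A Bilevel Problem With No Approximate KKT Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** BOME (Ye et al., 2022) is a first-order method for bilevel optimization. Its KKT residual is stated to decay as $K^{-1/4}$ in $K$ iterations, both when the inner objective satisfies the Polyak–Łojasiewicz (PL) inequality and when it is multimodal and PL only within each attraction basin. We determine how far these guarantees can be improved. In the multimodal case no algorithm has any rate. We construct an instance, with one outer and three inner variables, whose residual exceeds a positive constant at every point. The dimension and the regularity of the example are optimal: with at most two inner variables, or with a $C^2$ inner objective, the basin-wise PL inequality forces the global one. Under the global inequality, the worst-case rate of BOME with the best constant step size is exactly $K^{-1/2}$, and logarithmically many inner steps are necessary.

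## 1 Introduction

This paper studies the limits of first-order methods for the bilevel problem
$$\min_{v\in\mathbb R^m,\ \theta\in\mathbb R^n} f(v,\theta)\qquad\text{s.t.}\qquad \theta\in\arg\min_{\theta'}g(v,\theta'). \tag{1}$$

Most non-asymptotic results for (1) assume that $g(v,\cdot)$ is convex or PL, so that its stationary points are global minimizers. The analysis of BOME by Ye et al. [1] goes further. It compares $\theta$ with the point to which inner gradient descent from $\theta$ converges, and it requires the PL inequality only relative to that point. Theorem 2 of [1] states that a KKT residual $\mathcal K^\diamond$ defined in this way decays at the rate $K^{-1/4}$.

We ask what the best exponent is. The answer depends on whether a function satisfying this local PL inequality can have more than one stationary value. We show that it can, but only by being non-constant on a connected set of critical points, as in Whitney's classical example [2]. The KKT system then need not come from a potential, and it may have no approximate solution.

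We prove the following. **1)** There is an instance with Lipschitz gradients and the local PL property on which $\mathcal K^\diamond\ge c>0$ everywhere, so no algorithm can meet the multimodal guarantee. On a second instance, BOME does not even approach inner stationarity. **2)** No such instance exists if $n\le2$ or if $g(v,\cdot)$ is $C^2$, because $g$ is then globally PL. **3)** In the globally PL case, the rate of BOME improves to $K^{-1/2}$ and no further. Moreover, $\Theta(\log K)$ inner steps are necessary and sufficient, which settles the worst-case form of the question that closes [1].

## 2 Background

**Dynamic Barrier Update.** Write $z=(v,\theta)$. Let $\theta^{(T)}$ be the result of $T$ gradient steps of size $\alpha$ on $g(v,\cdot)$, started at $\theta$. Let $\nabla_1$ denote the gradient in the first argument, and put
$$\hat p(z)=\nabla g(z)-\big(\nabla_1g(v,\theta^{(T)}),\,0\big).$$
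With its default barrier and $\hat p_k=\hat p(z_k)$, BOME is the iteration
$$z_{k+1}=z_k-\xi\delta_k,\qquad \delta_k=\nabla f(z_k)+\lambda_k\hat p_k,\qquad \lambda_k=\max\Big(\eta-\frac{\langle\nabla f(z_k),\hat p_k\rangle}{\|\hat p_k\|^2},\,0\Big), \tag{2}$$
where $\lambda_k=0$ if $\hat p_k=0$. We fix $\eta\in(0,1]$. The default in [1] is $\eta=1/2$.

**Attraction Points.** The attraction point of $z$ is $\theta^\diamond(z)=\lim_{T\to\infty}\theta^{(T)}$. We write $z^\diamond=(v,\theta^\diamond(z))$ and $q^\diamond(z)=g(z)-g(z^\diamond)$.

**Assumption 1** (Smoothness). $\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $0<\alpha,\xi\le1/L$.

**Assumption 2** (Local PL inequality). There is $\kappa>0$ such that, for every $z$, the attraction point exists and $\|\nabla_\theta g(z)\|^2\ge\kappa\,q^\diamond(z)$.

**Assumption 3** (Boundedness). Everywhere, $|f|\le M$, $\|\nabla f\|\le M$ and $g\ge-M$. At the iterates, $g(z_k)\le M$.

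The first two are Assumptions 2 and 4 of [1]. That paper also bounds $|g|$ and $\|\nabla g\|$ on the whole space. Taken literally, this forces $g$ to be independent of $\theta$ (Proposition 2), so we impose the upper bound along the run.

## 3 Construction

In $\mathbb R^3$ we write $\theta=(x,y)$ with $y=(y_1,y_2)$, and $B$ is the closed unit ball. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$.

**A Whitney Cell.** The building block is a PL function $W$ together with a function $u$ that climbs from $0$ to $1$ along the zero set of $W$, although $\nabla u$ vanishes on that set.

**Proposition 1.** *There are functions $W\ge0$ and $u$ on $\mathbb R^3$ with Lipschitz gradients, and a constant $C$, such that:*

1. *$W=\|y\|^2$ and $u=\sigma(x)$ outside a compact subset of the interior of $B$;*
2. *$W\le C\|\nabla W\|^2$ and $\|\nabla u\|^2\le CW$ everywhere;*
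3. *$u$ is constant near every zero of $W$ that lies outside a compact, totally disconnected set $E$.*

**A Conveyor Belt of Cells.** We place copies of the cell along a segment and let them travel at unit speed as $v$ increases. The background function is
$$P_0(\theta)=\|y\|^2+(y_1-x)_+^2+(x-10)_+^2,$$
whose zero set is $[0,10]\times\{0\}$. We fix three auxiliary functions.

- $\Phi$ is smooth and nondecreasing, $\Phi(0)=0$, $\Phi'=1$ on $[3,7]$, and $\Phi'$ has compact support in $(2,8)$.
- $\rho:\mathbb R\to[0,1]$ is smooth, has compact support in $(2,8)$, and equals $1$ on a neighborhood of $\operatorname{supp}\Phi'$.
- $\bar u$ repeats $u$ along the axis. Take a smooth $\chi(y)$ equal to $1$ for $\|y\|\le3$ and to $0$ for $\|y\|\ge4$. For $k\in\mathbb Z$ and $16k\le x\le16k+16$, set
$$\bar u(x,y)=16\,\chi(y)\big(k+u(x-16k-8,\,y)\big)+(1-\chi(y))\,x.$$

Let $\varepsilon>0$ be a small absolute constant, and let $w=W-\|y\|^2$. Cell $k$ has center $(x_k(v),0)$ and radius $r_k(v)$, where
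$$x_k(v)=v+\varepsilon(16k+8),\qquad r_k(v)=\varepsilon\rho(x_k(v)).$$
One belt consists of the two functions
$$A(z)=\sum_{k:\ r_k(v)>0}r_k(v)^2\,w\Big(\frac{(x-x_k(v),\,y)}{r_k(v)}\Big),\qquad U(z)=\varepsilon\,\Phi(X(z)),$$
where $X(z)=v+\varepsilon\,\bar u\big((x-v)/\varepsilon,\ y/\varepsilon\big)$. We use one belt at each dyadic scale:
$$P(z)=P_0(\theta)+\sum_{j\ge0}4^{-j}A(2^jz),\qquad Q(z)=\sum_{j\ge0}4^{-j}U(2^jz),\qquad g=P+\varepsilon Q. \tag{3}$$
The outer objective is any smooth, compactly supported function of $\theta$ with
$$f=x-3y_1\quad\text{for }\|\theta\|\le20. \tag{4}$$

The idea is as follows. For $P_0$ alone, approximate KKT points occur only near the ray $\theta=(t,2t,0)$, $t>0$. The cells create no new ones, because $f$ increases in their direction of travel. Near the ray, $g$ does not depend on $v$. At the attraction point, however, the belt carries the stationary point uphill, so $\partial_vg$ is of order $t$ there. This violates the $v$-component of the KKT equation at every scale.

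## 4 Analysis

We first fix the residual (Section 4.1). We then treat unimodal $g$ (Section 4.2) and multimodal $g$ (Section 4.3). All proofs are in the appendices.

### 4.1 KKT Conditions

The residual of [1] is
$$\mathcal K^\diamond(z)=\min_{\lambda\ge0}\|\nabla f(z)+\lambda p(z)\|^2+q^\diamond(z),\qquad p(z)=\nabla g(z)-\big(\nabla_1g(z^\diamond),\,0\big). \tag{5}$$
In [1] the vector $p$ is written $\nabla q^\diamond$ and is evaluated by this Danskin formula. It is the limit of $\hat p$ as $T\to\infty$, and it is defined everywhere. In our main example it equals the classical gradient of $q^\diamond$ on an open dense set. Theorem 3 below holds under either reading of $\nabla q^\diamond$.

### 4.2 Convergence with unimodal $g$

Call $g$ *unimodal* if, for every $v$, each stationary point of $g(v,\cdot)$ is a global minimizer. Then Assumption 2 is the usual PL inequality, and $\mathcal K^\diamond$ is the residual $\mathcal K$ of Theorem 1 in [1]. Assumption 2 alone comes close to forcing this case.

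**Proposition 2.** *Under Assumptions 1 and 2, the stationary values of each $g(v,\cdot)$ form an interval. If $n\le2$, or if each $g(v,\cdot)$ is $C^2$, then $g$ is unimodal. If $\nabla_\theta g$ is bounded, then $g$ does not depend on $\theta$.*

**Theorem 1.** *Consider iteration (2) with $K\ge1$ and $T\ge0$.*

*(a) If Assumptions 1–3 hold and $g$ is unimodal, then, with $C=C(L,M,\kappa,\alpha,\eta)$,*
$$\min_{k\le K}\mathcal K^\diamond(z_k)\le C\Big(\frac1{\xi K}+\xi+e^{-\alpha\kappa T/2}\Big).$$

*(b) There are absolute constants $L,M$ with the following property. For all $\alpha,\xi\le1/L$ and all $\eta,K,T$, some $C^\infty$ instance and initialization satisfy Assumptions 1–3 with $\kappa=2$, have $g$ quadratic and strongly convex in $\theta$, and give*
$$\min_{k\le K}\mathcal K^\diamond(z_k)\ge\frac14\max\Big\{\min\Big(1,\frac1{\xi K}\Big),\ \xi\eta,\ e^{-4\alpha T}\Big\}.$$

**Remark.** For fixed $\alpha$ and $\eta$, the best constant step size is of order $K^{-1/2}$, and it gives the rate $\Theta(K^{-1/2})$. The bounds in [1] are $K^{-1/4}$ in general and $K^{-1/3}$ from a warm start. Any polynomial rate requires $T=\Omega(\log K)$.

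### 4.3 Non-convergence with multimodal $g$

Our main result shows that, in the first case not covered by Proposition 2, there may be no point of small residual to find.

**Theorem 2.** *For small enough $\varepsilon$ there are $L,\kappa,c>0$ such that, for all $\alpha,\xi\in(0,1/L]$, the instance (3)–(4) satisfies Assumptions 1 and 2 and*
$$\mathcal K^\diamond(z)\ge c\qquad\text{for every }z\in\mathbb R\times\mathbb R^3.$$
*On an open dense set, $q^\diamond$ is continuously differentiable and $\nabla q^\diamond=p$.*

The instance is otherwise well behaved. The function $g$ is nonnegative and periodic in $v$, so Assumption 3 holds for any run with bounded $\theta_k$. Each $g(v,\cdot)$ has the unique global minimizer $\theta=0$, so (1) has solutions.

One might hope that BOME at least drives the feasibility term $q^\diamond$ to zero. This also fails.

**Theorem 3.** *There are an instance with $m=1$ and $n=3$, a nonempty bounded open set $\Omega$, and constants $L,\xi_0>0$ with the following property. For all $\alpha\le1/L$, $\xi\le\xi_0$, $\eta\in(0,1]$, $T\ge0$ and $z_0\in\Omega$, Assumptions 1–3 hold with fixed constants, and*
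$$z_k\in\Omega\quad\text{and}\quad q^\diamond(z_k)\ge\tfrac19\qquad\text{for all }k.$$
*For each choice of these parameters, there is a dense $G_\delta$ set of $z_0\in\Omega$ for which $q^\diamond$ is differentiable at every iterate.*

The last sentence verifies the remaining hypothesis of Theorem 2 in [1]. That theorem therefore covers only $\theta$-independent $g$ under its literal boundedness assumption, and it is false when boundedness is required only where the algorithm runs. The gap in its proof concerns the changes $\chi_k$ of the attraction value. Their average is bounded there by $O(1/K+\xi)$, but this average enters the estimate with a factor $1/\xi$ that is dropped.

## 5 Related Works

The dynamic barrier is due to Gong et al. [3]. The closest upper bound to Theorem 1 is that of Cao et al. [4], who treat problems without an outer variable and without a PL assumption. They obtain $K^{-1/2}$ with a barrier coefficient that shrinks with $K$, and $K^{-1/3}$ with a fixed one. Under the PL inequality, the penalty method of Shen et al. [5] attains $K^{-2/3}$ in outer iterations. Theorem 1(b) shows that iteration (2) with fixed $\eta$ cannot match it. A bias from short inner loops is known for iterative differentiation [6], and our last example in Theorem 1(b) is its analogue for BOME.

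Existing bilevel hardness results include the intractability of small hypergradients without inner strong convexity [7] and oracle lower bounds with it [8]. Arbel and Mairal [9] select inner solutions through limits of gradient flow under a Morse–Bott condition. Mourrat [10] shows that PL conditions do not make gradient descent-ascent converge. We know of no earlier obstruction for $\mathcal K^\diamond$ under Assumption 2.

The geometry of smooth PL functions is described in [11, 12]. Proposition 2 starts from a weaker hypothesis, in which the reference value may vary with the point. The continuity of the limit map in its proof follows Łojasiewicz's classical argument. The conflict between the global PL inequality and bounded gradients is known [13]. Proposition 1 combines Whitney's idea [2] with an iterated rearrangement of cells, familiar from quasiconformal mappings [14]. The additional requirement here is a lower bound on the gradient at every noncritical point.

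## 6 Conclusion and Future Work

With a constant step size and a fixed barrier coefficient, the exponent $1/4$ of [1] improves to exactly $1/2$ for unimodal inner problems. Under the local PL inequality alone, no algorithm has a convergence guarantee for $\mathcal K^\diamond$. Two questions remain open: whether varying step sizes beat the exponent $1/2$ at fixed $\eta$, and which stationarity measure can be attained under Assumption 2.

## A Proof of the Result in Section 3

We prove Proposition 1. Put $W_0=\|y\|^2$ and $u_0=\sigma(x)$.

**Rearranging balls.** Let $b=1/500$ and $N=b^{-2}$. A grid of spacing $3b$ in $[-\frac15,\frac15]^3$ has $67^3>N$ points. Perturbing $N$ of them gives disjoint balls $B_i=c_i+bB$ inside $\{\|\theta\|<\frac12\}$ whose centers $c_i=(s_i,d_i)\in\mathbb R\times\mathbb R^2$ satisfy $s_1<\dots<s_N$. Choose $a\in(0,1)$ so that the intervals $[s_i-ab,s_i+ab]$ are disjoint.

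Take two smooth vector fields with compact support in the interior of $B$. The first equals $(\log a)(x-s_i,0)$ on each $B_i$. The second equals $(0,-d_i)$ on each set $\{|x-s_i|\le ab,\ \|\theta\|\le\frac12\}$. Flowing for unit time along the first field and then along the second gives a diffeomorphism $H$. It is the identity outside a compact subset of the interior of $B$, and
$$H(x,y)=\big(s_i+a(x-s_i),\ y-d_i\big)\qquad\text{on }B_i.$$
Indeed, the first flow preserves $B_i$, and during the second these points have norm at most $\|c_i\|+b<\frac12$.

**The first generation.** Let $\psi(y)$ be smooth, equal to $1$ for $\|y\|\le\frac14$ and to $0$ for $\|y\|\ge\frac12$. Define
$$\tilde u(x,y)=\psi(y)\,b^2\sum_{i=1}^N\sigma\Big(\frac{x-s_i}{ab}\Big)+(1-\psi(y))\,\sigma(x),\qquad W_1=W_0\circ H,\qquad u_1=\tilde u\circ H.$$
Since $Nb^2=1$, the differences $W_1-W_0$ and $u_1-u_0$ have compact support in the interior of $B$. Hence $W_1$ and $u_1$ have bounded Hessians, and $\nabla u_1$ is bounded. Since $(DH)^{-1}$ is bounded, $W_1\le C\|\nabla W_1\|^2$. With $S_i\theta=c_i+b\theta$, we have
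$$W_1\circ S_i=b^2W_0,\qquad u_1\circ S_i=(i-1)b^2+b^2u_0\qquad\text{on }B. \tag{6}$$
Moreover,
$$\theta\notin\textstyle\bigcup_iB_i\ \text{ and }\ W_1(\theta)<b^2/4\quad\Longrightarrow\quad\nabla u_1(\theta)=0. \tag{7}$$
To see this, let $H(\theta)=(x',y')$ with $\|y'\|<b/2$ and $\nabla\tilde u(x',y')\ne0$. Then $|x'-s_i|\le ab/2$ for some $i$, so $(x',y')\in H(B_i)$. By (7), $\|\nabla u_1\|^2\le CW_1$ outside $\bigcup_iB_i$.

**Iteration.** For a word $\omega=i_1\cdots i_j$, let $S_\omega=S_{i_1}\circ\dots\circ S_{i_j}$. Put $E_j=\bigcup_{|\omega|=j}S_\omega B$ and $E=\bigcap_jE_j$. The set $E$ is compact and totally disconnected. Suppose that on each ball $S_\omega B$ with $|\omega|=j$,
$$W_j=b^{2j}W_0\circ S_\omega^{-1},\qquad u_j=t_\omega+b^{2j}u_0\circ S_\omega^{-1}$$
for some constant $t_\omega$. Define $(W_{j+1},u_{j+1})$ by replacing $(W_0,u_0)$ with $(W_1,u_1)$ in these formulas, and make no change outside $E_j$. The new functions are smooth, and (6) continues the induction.

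This scaling preserves Hessian bounds and both inequalities in part 2. The changes in values and gradients at step $j$ are $O(b^j)$. So the limits $W$ and $u$ exist, have Lipschitz gradients, and satisfy part 1 and $W\le C\|\nabla W\|^2$.

At any $\theta\notin E$, the values and gradients of $(W,u)$ are those of a rescaled copy of $(W_1,u_1)$ at a point outside $\bigcup_iB_i$. Thus $\|\nabla u\|^2\le CW$ off $E$, and by continuity everywhere. Finally, (7) gives $\nabla u=0$ on the open set $\{W<b^{2j+2}/4\}\setminus E_{j+1}$ for every $j$. This proves part 3. ∎

## B Proof of the Results in Section 4.2

### B.1 Technical Lemma

**Lemma 1.** *Under Assumptions 1 and 2, let $\gamma=e^{-\alpha\kappa/4}$. There is $C_0=C_0(\alpha,\kappa)$ such that, for all $z$ and $t\ge0$,*
$$\|\nabla_\theta g(v,\theta^{(t)})\|+\|\theta^{(t)}-\theta^\diamond(z)\|\le C_0\gamma^t\|\nabla_\theta g(z)\|.$$
*In particular, $\theta^\diamond$ is continuous in $z$.*

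*Proof.* Let $q_t=q^\diamond(v,\theta^{(t)})$ and $n_t=\|\nabla_\theta g(v,\theta^{(t)})\|$. All the inner iterates have the same attraction point, so the descent inequality gives
$$0\le q_{t+1}\le q_t-\tfrac\alpha2n_t^2\le\gamma^2q_t.$$
Therefore $n_t^2\le2q_t/\alpha\le2\gamma^{2t}n_0^2/(\alpha\kappa)$. Summing the step lengths $\alpha n_s$ over $s\ge t$ proves the bound. It also shows that $\theta^\diamond$ is a locally uniform limit of continuous maps. ∎

### B.2 Proof of Proposition 2

Fix $v$, and put $h=g(v,\cdot)$ and $G(\theta)=\theta-\alpha\nabla h(\theta)$. The continuous map $\theta^\diamond(v,\cdot)$ sends $\mathbb R^n$ onto the stationary set of $h$, so the stationary values form an interval. If this interval is a single point, that point is $\min h$, because $h(\theta)\ge h(\theta^\diamond)$.

*The case $n\le2$.* Bates [15] proved that the critical values of a $C^{n-1,1}$ function on $\mathbb R^n$ have Lebesgue measure zero. Hence the interval is a point.

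*The case $h\in C^2$.* Choose $t$ with $C_0\gamma^t\le\frac12$, so that $\|\nabla h\circ G^t\|\le\frac12\|\nabla h\|$. Suppose that the Hessian at a stationary point has an eigenvalue $-\nu<0$. Linearizing this inequality along the eigenvector gives $\nu(1+\alpha\nu)^t\le\nu/2$, which is impossible. Hence $\|DG\|\le1$ at every stationary point.

On a closed ball, $G^t$ converges uniformly to $\theta^\diamond$. By continuity of the Hessian, $\|DG(G^t\theta)\|\le\gamma^{-1/2}$ for all large $t$, uniformly on the ball. The chain rule and Lemma 1 give
$$\|\nabla(h\circ G^t)\|=O(\gamma^{-t/2}\gamma^t)\to0$$
uniformly on the ball. So $h\circ\theta^\diamond$ is constant, and the interval is a point.

*Bounded gradient.* If $\|\nabla h\|\le M$, Brouwer's theorem applied to $\theta'\mapsto\theta+\alpha\nabla h(\theta')$ shows that $G$ is onto. Every $\theta$ is then in the range of $G^t$, so $\|\nabla h(\theta)\|\le C_0\gamma^tM$ for all $t$. ∎

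### B.3 Proof of Theorem 1

**Part (a).** Here $q^\diamond=q:=g-g^*$, where $g^*(v)=\min g(v,\cdot)$. We first recall why $q$ is smooth (cf. [16]). If $\theta$ minimizes $g(v,\cdot)$, then Lemma 1 gives a minimizer $\theta^\diamond(v',\theta)$ of $g(v',\cdot)$ within distance $C_0L\|v'-v\|$ of $\theta$. Taylor expansion at $(v,\theta)$ then gives $\nabla g^*(v)=\nabla_1g(v,\theta)$. Thus $\nabla q=p$, and this gradient is Lipschitz with constant $L_q=L(2+C_0L)$.

Let $\tau=LC_0\gamma^T$, $a_k=\|\hat p_k\|$ and $q_k=q(z_k)$. Lemma 1 and Assumption 2 give
$$\|\hat p_k-p(z_k)\|\le\tau a_k,\qquad q_k\le a_k^2/\kappa.$$
Since $\|\nabla g\|^2\le2L(g+M)$ and inner steps do not increase $g$, we have $a_k\le4\sqrt{LM}$. Hence $\lambda_ka_k\le\eta a_k+M\le C_1:=4\sqrt{LM}+M$.

By (2), $\langle\hat p_k,\delta_k\rangle\ge\eta a_k^2$, with equality when $\lambda_k>0$. Put $e=\tau^2/\eta+L_q\xi$. Smoothness and Young's inequality give
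$$f(z_{k+1})-f(z_k)\le-\tfrac\xi2\|\delta_k\|^2+C_1\xi a_k,\qquad q_{k+1}-q_k\le-\tfrac{\xi\eta}2a_k^2+\tfrac{\xi e}2\|\delta_k\|^2.$$
Set $C_2=4(C_1+1)/(\eta\sqrt\kappa)$, $s=C_2e$ and $\psi_k=\sqrt{q_k+s^2}$. From $\psi_k\le a_k/\sqrt\kappa+s$ we get $a_k^2/\psi_k\ge\sqrt\kappa\,(a_k-\sqrt\kappa s)$. By concavity of the square root and $\psi_k\ge s$,
$$C_2(\psi_{k+1}-\psi_k)\le C_2\frac{q_{k+1}-q_k}{2\psi_k}\le-(C_1+1)\,\xi\,(a_k-\sqrt\kappa s)+\tfrac\xi4\|\delta_k\|^2.$$
Add the inequality for $f$ and sum over $k$. Since $\psi_0-\psi_K\le\sqrt{q_0}\le\sqrt{2M}$,
$$\frac1K\sum_{k<K}\Big(\tfrac14\|\delta_k\|^2+a_k\Big)\le\frac{2M+C_2\sqrt{2M}}{\xi K}+(C_1+1)\sqrt\kappa\,C_2e.$$
Finally, $\mathcal K^\diamond(z_k)\le2\|\delta_k\|^2+2C_1^2\tau^2+a_k^2/\kappa$, and $a_k$ is bounded. This proves (a).

**Part (b).** Let $\zeta$ be smooth and compactly supported, with $\zeta(t)=t$ on $[-2,2]$. We give one instance for each term. All three satisfy the assumptions with absolute constants $L\ge4$ and $M$.

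*Slow progress.* Take $g=\theta^2/2$, $f=\sin(av)$ with $a^2=\min(1,1/(\xi K))$, and $z_0=0$. Then $\theta_k=0$ and $\hat p_k=p(z_k)=0$. For $k\le K$ we have $|av_k|\le a^2\xi k\le1$. So $\mathcal K^\diamond(z_k)=a^2\cos^2(av_k)\ge a^2/4$.

*Oscillation.* Take $\theta\in\mathbb R^2$, $g=\|\theta\|^2/2$ and $f=-\zeta(\theta_1)$. Start at $\theta=(\xi/2,s)$, with $s$ chosen so that $\|\theta\|^2=\xi^2/(4-2\xi\eta)$. Then $\lambda=\eta+\theta_1/\|\theta\|^2=2/\xi$, and the next iterate is $(\xi/2,-s)$. On this orbit of period two,
$$\mathcal K^\diamond\ge1-\theta_1^2/\|\theta\|^2=\xi\eta/2.$$

*Bias.* Let $\beta=1-(1-\alpha)^T\in[0,1)$. Take $g=(\theta-v)^2/2$, $f=\zeta(\beta v-\theta)$ and $z_0=(0,1)$. With $d_k=\theta_k-v_k$, we have $\hat p_k=d_k(-\beta,1)$. As long as $d_k>0$ and $\nabla f=(\beta,-1)$, iteration (2) gives
$$\delta_k=\eta\hat p_k,\qquad d_{k+1}=\big(1-\xi\eta(1+\beta)\big)d_k>0.$$
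The argument $\beta v-\theta$ starts at $-1$ and increases in total by at most $(1+\beta^2)/(1+\beta)\le1$. So both conditions persist. Since $p$ is orthogonal to $(1,1)$,
$$\mathcal K^\diamond(z_k)\ge(1-\beta)^2/2\ge e^{-4\alpha T}/2.\qquad∎$$

## C Proof of the Results in Section 4.3

In this appendix, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\varepsilon$ or $\alpha$.

### C.1 Technical Lemmas

**Lemma 2.** *Let $F\ge0$ and $R$ have $\ell$-Lipschitz gradients on $\mathbb R^n$, with $\|\nabla F\|^2\ge\mu F$ for some $\mu>0$ and $\|\nabla R\|\le\frac12\|\nabla F\|$. Let $h=F+R$ and $\alpha\le1/(5\ell)$. Then gradient descent on $h$ from any $\theta$ converges to a zero $\theta^\diamond$ of $F$, along a path of length at most $12\sqrt{F(\theta)/\mu}$, and*
$$\tfrac19F(\theta)\le h(\theta)-h(\theta^\diamond)\le11F(\theta)\le\tfrac{44}\mu\|\nabla h(\theta)\|^2.$$

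**Lemma 3.** *For small $\varepsilon$, the functions in (3) have the following properties.*

*(a) $P$ and $Q$ are nonnegative and have $C$-Lipschitz gradients on $\mathbb R^4$. Also $P\le C\|\nabla_\theta P\|^2$ and $\|\nabla_\theta Q\|\le C\sqrt P$.*

*(b) $(\partial_v+\partial_x)P\ge-2(y_1-x)_+-C\varepsilon\|\nabla P\|$.*

*(c) If $0<x<\|y\|$, then $\partial_vg=0$. If $P=0$ and $0<x\le1$, then $\partial_vQ\ge\varepsilon x/7$.*

*(d) At each zero $(v,\theta)$ of $P$, one of the following holds: $\theta=0$; the point $\theta-(v,0,0)$ lies in one of countably many fixed similar copies of $E$; or $\nabla_\theta Q$ vanishes on a neighborhood.*

A *cell of level $j$* is one of the balls of positive radius that carry the terms of $4^{-j}A(2^jz)$ at a given $v$. The proof of Lemma 3 also shows two facts that we use below. Outside the cells, $P=P_0$ and $\nabla P=\nabla P_0$. Inside a cell, $\|y\|<x<8$ and $P\le C\varepsilon^2x^2$.

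### C.2 Proof of Theorem 2

By Lemma 3(a), Lemma 2 applies to $F=P(v,\cdot)$ and $R=\varepsilon Q(v,\cdot)$ when $\varepsilon$ is small and $L$ is a large absolute constant. This gives Assumption 2, together with
$$P(z^\diamond)=0,\qquad q^\diamond(z)\ge P(z)/9,\qquad\|z-z^\diamond\|\le C\sqrt{P(z)}.$$
Since $P\ge0$, its full gradient vanishes at $z^\diamond$. Also $\nabla_\theta g(z^\diamond)=0$. Therefore
$$p(z)=\nabla g(z)-\nabla g(z^\diamond)=\nabla P(z)+\varepsilon\big(\nabla Q(z)-\nabla Q(z^\diamond)\big)=\nabla P(z)+O\big(\varepsilon\|\nabla P(z)\|\big). \tag{8}$$

If $P(z)\ge\varepsilon$, then $\mathcal K^\diamond(z)\ge\varepsilon/9$. So assume that $P(z)<\varepsilon$. Then $\|\theta\|<20$ and $\nabla f=(0,1,-3,0)$. We show that
$$\|\nabla f+\lambda p(z)\|\ge\varepsilon^2/56\qquad\text{for all }\lambda\ge0. \tag{9}$$
We may assume that the left side is at most $\varepsilon$. Then $\lambda>0$, and we put $t=1/(2\lambda)$.

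**Step 1: $\theta$ is near the ray.** By (8),
$$\nabla P(z)=2t\,(0,-1,3,0)+O(\varepsilon t).$$
In particular $(\partial_v+\partial_x)P=-2t+O(\varepsilon t)$, and Lemma 3(b) forces $y_1>x$. So $\theta$ lies in no cell, $x<y_1\le\sqrt\varepsilon$, and
$$\nabla_\theta P=2\,(x-y_1,\ 2y_1-x,\ y_2).$$
Solving gives $\theta=(t,2t,0)+O(\varepsilon t)$. Hence $P(z)=O(t^2)$ and $t=O(\sqrt\varepsilon)$. By Lemma 3(c), $\partial_vg(z)=0$.

**Step 2: the attraction point has $x^\diamond\in[t/4,1]$.** The inner path has length $O(t)$, so it stays in $\{x\le1\}$. There $\partial_xP\le0$ outside the cells. Until the path first enters a cell, only the term $\varepsilon Q$ can therefore decrease $x$. Since $\|\nabla_\theta Q\|\le C\|\nabla_\theta g\|$, the total decrease is $O(\varepsilon t)$.

Thus $x\ge t/2$ up to and including the first iterate in a cell, or forever if there is none. If such an iterate has first coordinate $x'$, then $P\le C\varepsilon^2x'^2$ there. By Lemma 2, the rest of the path has length $O(\varepsilon x')$. In both cases $x^\diamond\ge t/4$.

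**Step 3: the $v$-equation fails.** By Step 1 and Lemma 3(c), the $v$-component of $p(z)$ is
$$\partial_vg(z)-\varepsilon\,\partial_vQ(z^\diamond)\le-\varepsilon^2t/28.$$
Since $\partial_vf=0$ and $\lambda t=\frac12$, this proves (9). Hence $\mathcal K^\diamond\ge\varepsilon^4/56^2$ everywhere.

**Agreement with the classical gradient.** We show that every open ball $D\subset\mathbb R^4$ contains a ball on which $\nabla q^\diamond=p$. Recall from Lemma 1 that $z\mapsto z^\diamond$, and hence $p$, is continuous.

Suppose first that $\nabla_\theta Q$ vanishes near $z^\diamond$ for some $z\in D$. Near that $z$, the value $g(z^\diamond)=\varepsilon Q(z^\diamond)$ is then a function of $v$ alone, with derivative $\nabla_1g(z^\diamond)$.

Otherwise, Lemma 3(d) and Baire's theorem give a smaller ball on which either $\theta^\diamond=0$, or $\theta^\diamond-(v,0,0)$ takes values in a single copy of $E$. In the latter case this map is constant, because $E$ is totally disconnected. So $\theta^\diamond$ is an affine function of $v$ on that ball, and the chain rule gives $\nabla q^\diamond=p$. ∎

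### C.3 Proof of Theorem 3

Take $g(v,\theta)=W(\theta)+\varepsilon\sigma(v)u(\theta)$ with $\varepsilon\le1$ small. This function is bounded below, has a Lipschitz gradient, and attains its minimum in $\theta$. For large $L$, Lemma 2 gives Assumption 2 and $q^\diamond\ge W/9$.

**A closed curve transverse to $\hat p$.** Let
$$\mathcal O=\{z:\ \max(|v|,|x|)>1,\ \|y\|>1\}.$$
On $\mathcal O$ we have $q^\diamond\ge\frac19$. The $v$-component of $\hat p$ is $\varepsilon\sigma'(v)\big(u(\theta)-u(\theta^{(T)})\big)$. It vanishes if $|v|>1$. It also vanishes if $|x|>1$, because inner gradient descent then leaves $x$ unchanged. So for every $T$,
$$\hat p=\big(0,\ \varepsilon\sigma(v)\sigma'(x),\ 2y\big)\qquad\text{on }\mathcal O.$$
Define $\Gamma(t)=(2\cos t,\ 2\sin t,\ r(t),\ 0)$, where $r(t)>0$ and
$$r(t)^2=4+\frac{\varepsilon t}{2\pi}-\varepsilon\int_0^t\sigma(2\cos s)\,\frac{d}{ds}\sigma(2\sin s)\,ds.$$
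The integrand is nonnegative and has integral $1$ over a period. So $r$ is periodic and $r^2\in[3,5]$. Thus $\Gamma$ is a smooth embedded closed curve in $\mathcal O$, and
$$\langle\hat p(\Gamma(t)),\Gamma'(t)\rangle=\varepsilon/(2\pi)>0.$$

**An invariant tube.** Let $d$ be the distance to $\Gamma$, and put $D=d^2/2$. Choose $s>0$ and $c\in(0,1]$ so that the following hold on $\{d\le3s\}$: this set lies in $\mathcal O$, the function $D$ is smooth, and $\langle\hat p,\mathbf t\rangle\ge c\|\hat p\|$, where $\mathbf t$ is the unit tangent at the nearest point of $\Gamma$.

Let $\Pi$ be the orthogonal projection onto $\hat p^{\perp}$. Since $\nabla D\perp\mathbf t$ and $\|\nabla D\|=d$, we have $\|\Pi\nabla D\|\ge cd$. Let $\beta$ be the maximum of $\|\hat p\|$ on this tube, and put $\Lambda=4\beta/(c^2s)$. Choose a smooth, compactly supported $f$ that equals $\Lambda D$ on $\{d\le2s\}$, and enlarge $L$ accordingly. Set $\Omega=\{d<s\}$.

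The direction $\delta$ in (2) is either $\nabla f$ or $\Pi\nabla f+\eta\hat p$. It is bounded on $\Omega$, and for $s/2\le d<s$,
$$\langle\nabla D,\delta\rangle\ge\Lambda c^2d^2-\beta d\ge\beta s/2.$$
For small $\xi_0$, Taylor's formula shows that a step from such a point decreases $D$. A step from a point with $d<s/2$ has length at most $s/2$. Hence $\Omega$ is invariant. This gives $q^\diamond(z_k)\ge\frac19$ and Assumption 3.

**Differentiability.** The continuous map $\theta^\diamond$ sends any ball either into $E$, and hence to one point, or onto a set containing a zero of $W$ outside $E$. By Proposition 1(3), $u\circ\theta^\diamond$ is therefore locally constant on an open dense set $\mathcal R$. On $\mathcal R$, the function $q^\diamond=g-\varepsilon\sigma(v)u(\theta^\diamond)$ is continuously differentiable.

The field $\delta$ is locally Lipschitz on $\Omega$, with a constant independent of the point and of $\alpha,\eta,T$. For small $\xi_0$, the map $z\mapsto z-\xi\delta(z)$ is thus continuous and open. Each set $\{z_0\in\Omega:z_k\in\mathcal R\}$ is then open and dense, and Baire's theorem completes the proof. ∎

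### C.4 Proofs of Technical Lemmas

**Proof of Lemma 2.** At the current iterate, put $s=\alpha\|\nabla F\|^2$. We have
$$\tfrac12\|\nabla F\|\le\|\nabla h\|\le\tfrac32\|\nabla F\|,\qquad \tfrac s2\le\alpha\langle\nabla F,\nabla h\rangle\le\tfrac{3s}2.$$
By smoothness and $\alpha\ell\le\frac15$, one step decreases $F$ by an amount in $[s/4,\,7s/4]$. It decreases $h$ by an amount in $[s/5,\,27s/10]$.

In particular, $F$ decays geometrically. Each step decreases $\sqrt F$ by at least $\alpha\sqrt\mu\,\|\nabla F\|/8$, which is at least $\sqrt\mu/12$ times the step length. This proves convergence and the length bound. The decrease of $h$ is between $\frac19$ and $11$ times that of $F$. Summing over the steps gives the first two inequalities, and $F\le4\|\nabla h\|^2/\mu$ gives the third. ∎

**Proof of Lemma 3.** *Geometry of the cells.* A cell of level $j$ has center $\big(v+2^{-j}\varepsilon(16k+8),\,0\big)$ and radius $r(v)\le2^{-j}\varepsilon$, with $|r'|\le C\varepsilon$. For small $\varepsilon$ it lies in the slab
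$$I_j=\{2<2^jx<8\}.$$
Slabs whose levels differ by two or more are disjoint. Centers of level $j$ are $16\cdot2^{-j}\varepsilon$ apart, and they are at least $4\cdot2^{-j}\varepsilon$ from those of level $j+1$. So, for each $v$, distinct cells have disjoint projections onto the $x$-axis.

In a cell, $\|y\|\le r\le\varepsilon x$ and $x<8$. Hence $P_0=\|y\|^2$ there, and
$$P=r^2W(\theta'),\qquad\theta'=(\theta-\text{center})/r\in B. \tag{10}$$
In particular, $0\le P\le C\varepsilon^2x^2$ in a cell. Also $Q\ge0$, since $\Phi\ge0$.

*Smoothness.* Extend $(r,\theta)\mapsto r^2w(\theta/r)$ by zero to $r\le0$. This function is positively homogeneous of degree two, and it is locally $C^{1,1}$ away from the origin because $w$ has compact support. So its gradient is globally Lipschitz. The terms of $A$ have disjoint supports, and it follows that $A$ and $\nabla A$ are bounded and that $\nabla A$ is $C$-Lipschitz.

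The function $\bar u-x$ is periodic in $x$ and vanishes for $\|y\|\ge4$. Hence
$$X=x+O(\varepsilon),\qquad X=x\ \text{ if }\|y\|\ge4\varepsilon,\qquad(\partial_v+\partial_x)X=1. \tag{11}$$
Also $\|\nabla X\|\le C$, and $\nabla X$ is $(C/\varepsilon)$-Lipschitz. So $U$ and $\nabla U$ are bounded, and $\nabla U$ is $C$-Lipschitz.

The series in (3) and their gradients therefore converge uniformly. The gradients of the $j$-th terms are $C$-Lipschitz and are supported in $I_j$. These supports are disjoint among even $j$ and among odd $j$, so $\nabla P$ and $\nabla Q$ are $C$-Lipschitz. Outside the cells, $P=P_0$ and $\nabla P=\nabla P_0$.

*The inequalities in (a).* In a cell, $P\le C\|\nabla_\theta P\|^2$ follows from (10). For points outside the cells, let $d$ be the distance to $[0,10]\times\{0\}$. Since $(-x)_+\le\|y\|+(y_1-x)_+$, we have $d^2\le3P_0$. Convexity gives $P_0\le d\,\|\nabla P_0\|$, so $P_0\le3\|\nabla P_0\|^2$.

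Now let $U_j(z)=4^{-j}U(2^jz)$ and $r_*=2^{-j}\varepsilon$, and suppose that $\nabla_\theta U_j(z)\ne0$. Then $z\in I_j$, and there are two cases.

1. Suppose $\|y\|\ge3r_*$. Cells that meet $I_j$ have radius at most $2r_*$, so $P\ge\|y\|^2\ge9r_*^2$. Thus $\|\nabla_\theta U_j\|\le Cr_*\le C\sqrt P$.
2. Suppose $\|y\|<3r_*$. Let $\theta'=(\theta-\text{center})/r_*$, using the nearest center of level $j$. Then
$$\nabla_\theta U_j=16\,r_*\,\Phi'\big(X(2^jz)\big)\,\nabla u(\theta').$$
Since this is nonzero, the first coordinate of $\theta'$ lies in $(-1,1)$. By (11) and the choice of $\rho$, the cell at that center has full radius $r_*$. No other cell contains $\theta$, so $P\ge r_*^2W(\theta')$. Proposition 1(2) gives $\|\nabla_\theta U_j\|\le C\sqrt P$.

At most two levels contribute at any point, which proves (a).

*Part (b).* Outside the cells, $(\partial_v+\partial_x)P=\partial_xP_0\ge-2(y_1-x)_+$. In a cell, the center moves at unit speed, so (10) gives
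$$(\partial_v+\partial_x)P=r'r\,\big(2W(\theta')-\langle\theta',\nabla W(\theta')\rangle\big).$$
On $B$ we have $W\le C\sqrt W\le C\|\nabla W\|$. So this expression is at most $C\varepsilon r\|\nabla W(\theta')\|=C\varepsilon\|\nabla_\theta P\|$ in absolute value.

*Part (c).* Let $0<x<\|y\|$. Then $\theta$ lies in no cell, so $\partial_vP=0$. For every $j$ with $z\in I_j$ we have $2^j\|y\|>4\varepsilon$, so $\partial_vU_j=0$ by (11). Hence $\partial_vg=0$.

If $P=0$, then $\partial_xQ=0$ by (a), and (11) gives
$$\partial_vQ=(\partial_v+\partial_x)Q=\varepsilon\sum_{j\ge0}2^{-j}\,\Phi'\big(X(2^jz)\big).$$
All terms are nonnegative. For $0<x\le1$, some $j\ge0$ has $2^jx\in[3.2,6.4]$. Its term equals $\varepsilon2^{-j}\ge\varepsilon x/7$.

*Part (d).* A zero of $P$ with $\theta\ne0$ has $x>0$, so only finitely many levels contribute near it. If $\nabla_\theta Q$ vanishes on no neighborhood of this zero, then the zero is a limit of points at which $\nabla_\theta U_j\ne0$ for one fixed $j$. Since $P\to0$ along these points, they eventually fall under case 2. After passing to a subsequence, they share one index $k$. Their rescaled positions satisfy $W(\theta')\to0$ and $\nabla u(\theta')\ne0$. By Proposition 1(3), the limit of $\theta'$ lies in $E$. That is,
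$$\theta-(v,0,0)\in2^{-j}\varepsilon\,\big(E+(16k+8,0,0)\big).\qquad∎$$
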